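# Finding local minimizers of perturbed DC problems in quasi-polynomial time

Claude

*Autonomous unpublished manuscript*

**Abstract.** After a small Gaussian perturbation, a nonsmooth difference-of-convex (DC) problem with piecewise smooth proximal mappings is shown to be solvable to local optimality with quasi-polynomially many proximal evaluations and logarithmic dependence on the accuracy. The bound is polynomial when the number of switching surfaces is polylogarithmic, and in particular for functions with Lipschitz gradient and Hessian. No strict saddle property, error bound or strict complementarity is assumed. The algorithm runs gradient descent on the DC envelope along a random walk that ends at the given perturbation. Without piecewise smoothness, exponentially many evaluations are necessary.

## I. Introduction

This paper concerns the computation of local minimizers of DC problems

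$$\operatorname*{minimize}_{x\in\mathbb R^n}\ \varphi(x):=g(x)-h(x), \tag{DC}$$

in which the proper, convex, lower semicontinuous (lsc) functions $g,h$ are accessed through their proximal mappings. Themelis, Hermans and Patrinos [1] showed that (DC) is equivalent to minimizing the *DC envelope* $\psi$, the difference of the Moreau envelopes of $g$ and $h$; see also [2], [3]. Gradient descent on $\psi$ is their two-prox algorithm, which reaches a residual $\varepsilon$ in $O(\varepsilon^{-2})$ iterations. Their aim was to make the fast methods of smooth optimization available. Those methods are fast in a region where $\psi$ is twice differentiable and strongly convex, and we ask how long it takes to find such a region.

The worst case is discouraging. Polynomial dependence on $1/\varepsilon$ is unavoidable even for smooth functions [4]. Finding a KKT point of a box-constrained quadratic program is CLS-complete [5], and approaching a local minimizer of a quadratic function over a polytope is NP-hard [6].

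Generic problems behave better. For semialgebraic functions, almost every linear perturbation makes all local minimizers strong [7], and proximal methods avoid the saddle points of weakly convex ones [8]. These results do not bound the constants involved. Quantitative guarantees for local minimizers assume a strict saddle property with known parameters [9]. For nonsmooth DC problems, recent methods reach directional stationary points in the limit [10]–[13], or converge superlinearly when started near a nondegenerate minimizer [14].

We take the viewpoint of smoothed analysis [15]. An adversary chooses $g$ and $h$, a small Gaussian vector $w\sim\mathcal N(0,\Sigma)$ with $\Sigma\succeq\sigma^2I$ is drawn, and the algorithm must solve

$$\operatorname*{minimize}_{x\in\mathbb R^n}\ \varphi_w(x):=g(x-w)-h(x)-\langle w,x\rangle+\tfrac12\|w\|^2 \tag{DC$_w$}$$

for this $w$, to an accuracy that may be far smaller than $\sigma$. The perturbation is chosen so that the envelope of $\varphi_w$ is $\psi_w:=\psi-\langle w,\cdot\rangle$. When $h$ is quadratic, it only changes the linear term of $\varphi$, up to a translation. The two-prox iteration becomes

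$$s^+=s+\operatorname{prox}_g(s)-\operatorname{prox}_h(s)+w=s-\nabla\psi_w(s). \tag{1}$$

> **Algorithm 1** (Random-walk continuation for (DC$_w$))
>
> Select $s_0\in\mathbb R^n$ and an integer $T\ge1$, and set $\rho=\sigma/\sqrt{nT}$. Let $\operatorname{descend}_t(s)$ repeat (1) from $s$, with $w_t$ in place of $w$, until $\|\nabla\psi_{w_t}\|\le\rho/4$.
>
> 1. Draw $\tau$ uniformly from $\{nT+1,\dots,(n+1)T\}$ and independent $\xi_i\sim\mathcal N(0,\Sigma/(nT))$. Set $w_t=\sum_{i\le t}\xi_i+\frac t\tau\big(w-\sum_{i\le\tau}\xi_i\big)$, so that $w_0=0$ and $w_\tau=w$.
> 2. For $t=1,\dots,\tau$:
>    - set $s'=\operatorname{descend}_t(s_{t-1})$;
>    - let $s''$ be the first minimizer of $\psi_{w_t}$ in the list $s',s_0,\dots,s_{t-1}$;
>    - set $s_t=\operatorname{descend}_t(s'')$.
> 3. Iterate (1) from $s_\tau$.

Since a random walk has no drift, the expected total decrease in step 2 is bounded independently of $T$. A typical stage therefore decreases the cost by $O(\rho^2)$. We show that unstable behavior at time $\tau$ would allow a much larger decrease.

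### A. Contributions

*a) Local minimizers in smoothed quasi-polynomial time.* Suppose that each proximal mapping is piecewise smooth with $m$ switching functions, and let $P$ bound the dimension, $1/\sigma$ and the other problem parameters. With probability at least $1-1/P$, Algorithm 1 comes within $\varepsilon$ of a strong local minimizer of $\varphi_w$ after an expected number

$$P^{O(1+\log(m+1)/\log\log P)}+P^{O(1)}\log(1/\varepsilon)$$

of proximal evaluations (Theorem 8). This covers nonconvex box-constrained quadratic programs and the sparse PCA problem of [1], with only the linear term perturbed.

*b) Polynomial cases.* The bound is polynomial for functions with Lipschitz gradient and Hessian (Corollary 12). A variant is polynomial for concave minimization over integer polytopes (Theorem 14).

*c) Necessity of the hypotheses.* For general proximal mappings, every algorithm needs $2^n$ evaluations (Theorem 15). If both components are nonsmooth and only a linear term is perturbed, the problem remains NP-hard (Proposition 16).

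We know of no earlier bound for these general classes that is subexponential in $n$ and logarithmic in $1/\varepsilon$. The closest results are smoothed analyses of particular discrete local searches, namely max-cut [16], [17] and $k$-means [18], and of global binary optimization [19].

Three ideas from earlier work enter the proof. Averaging condition numbers along a random continuation path is the method of Beltrán and Pardo for polynomial systems [20]. That the best of a fixed set of candidates rarely changes under a random-walk perturbation was used in online learning by Devroye, Lugosi and Neu [21]. Weighing a count of sign patterns against independent near-equalities comes from [16], [17].

### B. Paper organization

Section II collects preliminaries. Section III states the assumptions and derives the deterministic properties of the perturbed envelope. Section IV analyzes Algorithm 1 and its special cases. Section V proves the lower bounds, and Section VI lists what remains open.

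## II. Notation and known facts

The closed Euclidean ball is $B(s,r)$, the indicator function of $C$ is $\delta_C$, and $\log$ has base 2. We use the convention $\infty-\infty=\infty$. The Moreau envelope of $f$ is $f^1(s)=\min_x\{f(x)+\frac12\|x-s\|^2\}$, with minimizer $\operatorname{prox}_f(s)$. We set

$$\psi:=g^1-h^1 .$$

Other stepsizes correspond to rescaling $g$ and $h$. An *oracle call* at $s$ returns both proximal points and the corresponding function values, hence $\psi(s)$ and $\nabla\psi(s)$. Arithmetic is exact.

**Fact 1** (DC envelope [1]). *The gradient $\nabla\psi=\operatorname{prox}_h-\operatorname{prox}_g$ is 1-Lipschitz, and*

$$\varphi(\operatorname{prox}_g s)\le\psi(s)\le\varphi(\operatorname{prox}_h s).$$

*A gradient step of unit stepsize decreases $\psi$ by at least $\frac12\|\nabla\psi(s)\|^2$.*

**Fact 2** (Gaussian estimates). *Let $\xi$ be Gaussian with covariance $\succeq r^2I$.*

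1. *If $\xi$ is centered, then $\mathbb E\langle\xi,d\rangle_+\ge r\|d\|/\sqrt{2\pi}$ for all $d$.*
2. *If $A$ is an affine subspace of codimension at least $k$, then $\mathbb P(\operatorname{dist}(\xi,A)\le\zeta)\le(\zeta/r)^k$.*

The second estimate holds because the projection of $\xi$ on $k$ orthonormal directions has density at most $(2\pi r^2)^{-k/2}$.

## III. The perturbed DC envelope

**Lemma 3** (Tilting the envelope). *Let $g_w:=g(\cdot-w)-\langle w,\cdot\rangle+\frac12\|w\|^2$, so that $\varphi_w=g_w-h$. Then $\operatorname{prox}_{g_w}=\operatorname{prox}_g+w$ and $g_w^1-h^1=\psi_w$.*

*Proof.* For $x=y+w$ one has $g_w(x)+\frac12\|x-s\|^2=g(y)+\frac12\|y-s\|^2-\langle w,s\rangle$. Minimize over $y$. ∎

The next definition allows exponentially many smooth pieces, provided that they are indexed by the signs of a few transversal functions.

**Definition 4.** Let $M\ge1$. A mapping $F:\mathbb R^n\to\mathbb R^n$ is *$(m,M)$-piecewise smooth* if there is a family $c=(c_i)$ of at most $m$ real 1-Lipschitz *switching functions* with the following property. For each sign vector $\omega$ whose cell $C_\omega=\{s:\omega_ic_i(s)\ge0\ \forall i\}$ is nonempty:

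1. $(F,c)$ agrees on $C_\omega$ with a mapping $(F^\omega,c^\omega)$ on $\mathbb R^n$ that is $M$-Lipschitz and has an $M$-Lipschitz Jacobian;
2. for $s\in C_\omega$ and $I=\{i:|c_i(s)|\le1/M\}$, one has $\|\sum_{i\in I}\alpha_i\nabla c_i^\omega(s)\|\ge\|\alpha\|/M$ for all $\alpha\in\mathbb R^I$.

**Assumption I.**

1. Each of $\operatorname{prox}_g$ and $\operatorname{prox}_h$ is $(m,M)$-piecewise smooth.
2. $w\sim\mathcal N(0,\Sigma)$ with $\Sigma\succeq\sigma^2I$ and $0<\sigma\le1$.
3. The expected initial gap $\Delta:=\psi(s_0)-\mathbb E[\inf\psi_{2w}]$ is finite.

The first condition concerns $g$ and $h$ separately, and says nothing about stationary points. The gap can be estimated from $\inf\psi_w\ge\inf\varphi_w$. The conjugate $\psi^*(w)=-\inf\psi_w$ is convex and finite almost everywhere, hence everywhere. Every call of $\operatorname{descend}_t$ therefore terminates.

**Example 5.** The mapping $\operatorname{prox}_f$ is piecewise smooth in the following cases.

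*(a) Smooth functions.* If $\nabla^2f$ is $M$-Lipschitz, so is the Jacobian $(I+\nabla^2f\circ\operatorname{prox}_f)^{-1}$. Here $m=0$.

*(b) Separable piecewise linear-quadratic functions.* Take one switching function $s_i-b$ for each breakpoint $b$ of the $i$th scalar proximal mapping. Then $M=O(\sqrt m+1/d)$ if breakpoints of the same coordinate are at least $d$ apart. This includes boxes, the $\ell_1$ norm, and the subtracted parts of the capped-$\ell_1$, SCAD and MCP penalties.

*(c) Polyhedra.* Let $f=\delta_C$, where $C=\{x:Ax\le b\}$ and $A$ has $m$ unit rows. Suppose that at each $x\in C$ the rows with slack at most $\eta\le1$ satisfy $\|A_I^\top\alpha\|\ge\eta\|\alpha\|$. Let $\lambda(s)$ be the multiplier of the projection of $s$, and let $c_i(s)/\eta$ be $\lambda_i(s)$ minus the $i$th slack of that projection.

On a cell with positive signs $S$, one projects on $\{A_Sx=b_S\}$ and $\lambda_S=(A_SA_S^\top)^{-1}(A_Ss-b_S)$, so all pieces are affine. A displacement $A_S^\top\alpha+z$ with $A_Sz=0$ changes $\lambda_S$ by $\alpha$ and the projection by $z$. Any prescribed change $\beta$ of the remaining small slacks is achieved with $\|z\|\le\|\beta\|/\eta$. Hence $M=O(\sqrt m/\eta^2)$.

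*(d) Sparse PCA.* For $f=\kappa\|\cdot\|_1+\delta_{B(0,1)}$ one has $\operatorname{prox}_f(s)=y/\max\{1,\|y\|\}$, where $y$ is the soft-thresholding of $s$. Fix a smooth nondecreasing 1-Lipschitz function $\vartheta$ that equals $\frac12$ on $[0,\frac14]$ and the identity on $[\frac34,\infty)$. Use the switching functions $s_i\pm\kappa$ and $\vartheta(\|y\|)-1$. On each cell $y$ is affine, and the piece is $y$ or $y/\vartheta(\|y\|)$. Near its zero set the last switching function has gradient $y/\|y\|$, and $|y_i|\le|s_i\pm\kappa|$. Hence $m=2n+1$ and $M=O(\sqrt n+1/\kappa)$. Euclidean norms and balls are treated in the same way, with $m=1$.

We next transfer strong convexity of the envelope to the DC function.

**Lemma 6** (Local minimizers). *Suppose that $\nabla\psi_w(\bar s)=0$ and that $\psi_w$ is $\mu$-strongly convex on $B(\bar s,R)$. Then $\bar x=\operatorname{prox}_h(\bar s)$ satisfies*

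$$\varphi_w(x)\ge\varphi_w(\bar x)+\tfrac\mu2\|x-\bar x\|^2\qquad\text{whenever }\|x-\bar x\|<\mu R .$$

*Proof.* The mapping $\operatorname{prox}_h=\nabla\psi+\operatorname{prox}_g$ is $\mu$-strongly monotone on the ball. Thus $\langle\operatorname{prox}_h(s)-x,s-\bar s\rangle>0$ on its boundary, and Brouwer's theorem gives $x=\operatorname{prox}_h(s)$ for some $s$ in the ball. By Fact 1 and Lemma 3,

$$\varphi_w(x)\ge\psi_w(s)\ge\psi_w(\bar s)+\tfrac\mu2\|s-\bar s\|^2 .$$

The two proximal points coincide at $\bar s$, so $\psi_w(\bar s)=\varphi_w(\bar x)$. Finally, $\|s-\bar s\|\ge\|x-\bar x\|$. ∎

For each of the two proximal mappings, count the switching functions with $|c_i(s)|\le r$, and let $N(s,r)$ be the larger count. Points where this count is large are nearly stationary only for special perturbations.

**Lemma 7** (Gradients near switching surfaces). *Let $P\ge\max\{m,M\}$, $0<R\le1/M$, $R^2\le r\le R$ and $k\ge1$. Given $s$, set $N=N(s,2R)$ and*

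$$Y=\{y\in B(s,R):N(y,r)\ge k\}.$$

*Then $\nabla\psi(Y)$ lies within distance $12P^3r$ of a union of at most $16^N$ affine subspaces of codimension at least $k$.*

*Proof.* A switching function with $|c_i(s)|>2R$ has constant sign and modulus greater than $r$ on $B(s,R)$. In particular $Y$ is empty if $N=0$.

Otherwise, classify each $y\in Y$ by a cell containing it for each mapping, and by a set $I$ of $k$ switching functions of one mapping with $|c_i(y)|\le r$. There are at most $2^N\cdot2^N\cdot2\cdot2^N\le16^N$ classes.

Fix $\bar y$ in a class. Let $A$ be the Jacobian of $c_I^\omega$ at $\bar y$, and let $H$ be the Jacobian at $\bar y$ of the difference of the two smooth pieces, so that $\|H\|\le2M$. For $y$ in the same class, $d=y-\bar y$ has norm at most $2R$, and Taylor's formula gives

$$\|Ad\|\le2\sqrt m\,r+2MR^2,\qquad\|\nabla\psi(y)-\nabla\psi(\bar y)-Hd\|\le4MR^2 .$$

By Definition 4, $\ker A$ has codimension $k$ and $\operatorname{dist}(d,\ker A)\le M\|Ad\|$. The distance from $\nabla\psi(y)$ to $\nabla\psi(\bar y)+H\ker A$ is thus at most

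$$4MR^2+4M^2\sqrt m\,r+4M^3R^2\le12P^3r .\qquad∎$$

## IV. The algorithm

**Theorem 8.** *Suppose that Assumption I holds, and let $P\ge\max\{256,n,m,M,\Delta,1/\sigma\}$ be an integer. Run Algorithm 1 with*

$$T=P^{36(J+2)},\qquad J=\left\lceil\frac{\log(m+1)}{\log\log P}\right\rceil .$$

*Step 2 makes at most $P^{36J+77}$ oracle calls in expectation. With probability at least $1-1/P$ there is a point $\bar s$ such that, for $\bar x=\operatorname{prox}_h(\bar s)$:*

1. *$\varphi_w(x)\ge\varphi_w(\bar x)+\frac12P^{-7}\|x-\bar x\|^2$ whenever $\|x-\bar x\|<\rho$;*
2. *the iterates $s^k$ of step 3 satisfy $\|\operatorname{prox}_h(s^k)-\bar x\|\le\|s^k-\bar s\|\le(1-P^{-7})^k$;*
3. *these iterates stay in a ball around $\bar s$ on which $\nabla^2\psi$ exists, is $2M$-Lipschitz, and is $\succeq P^{-7}I$.*

*Probability and expectation refer to $w$ and to the draws in step 1.*

The third assertion supplies the hypotheses under which Newton-type methods on the envelope converge fast. The proof occupies the next three subsections.

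### A. Continuation along a random walk

We first replace the conditioned walk by an unconditioned one. In the *free model*, $w_t=\xi_1+\dots+\xi_t$ for $t\le4nT$, the points $s_t$ are generated by step 2 for all these $t$, and $\tau$ is drawn independently.

Given $\tau$, the vector $w_\tau$ then has covariance $a\Sigma$ with $1\le a\le1+1/n$. The density of $\mathcal N(0,\Sigma)$ is at most $a^{n/2}<2$ times that of $\mathcal N(0,a\Sigma)$. Given $(\tau,w_\tau)$, the earlier part of the walk has the law used in step 1. Therefore every nonnegative function $Z$ of $(\tau,w_0,\dots,w_\tau)$ satisfies

$$\mathbb E_{\rm actual}[Z]\le2\,\mathbb E_{\rm free}[Z]. \tag{2}$$

Lemmas 9–11 are stated in the free model. Set $K:=n\Delta/\sigma^2$, so that $\Delta/T=K\rho^2$. The comparison with earlier points in step 2 ensures that

$$G_{t,t'}:=\psi_{w_{t'}}(s_t)-\psi_{w_{t'}}(s_{t'})\ge0\qquad(t\le t'). \tag{3}$$

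The following lemma uses no smoothness.

**Lemma 9** (Stability). *Let $\psi$ be any proper lsc function with $\psi(s_0)$ and $\Delta$ finite. Let $s_t$ be measurable functions of $w_1,\dots,w_t$ that satisfy (3). Then $\sum_{t=1}^{4nT}\mathbb E\,G_{t-1,t}\le\Delta$.*

*Moreover, let $L\ge1$ be an integer, and let $\theta$ be independent of the walk and uniform on $T$ consecutive integers in $[L,4nT-L]$. Then*

$$\mathbb E\,G_{\theta-1,\theta}\le K\rho^2,\qquad\mathbb E\|s_\theta-s_{\theta-L}\|\le6K\rho\sqrt L .$$

*Proof.* Put $V_t=-\psi_{w_t}(s_t)$. By (3),

$$\langle w_t,s_0\rangle-\psi(s_0)\le V_t\le\psi^*(w_t).$$

The endpoint $w_{4nT}$ has the law of $2w$, so Jensen's inequality gives $\mathbb E\psi^*(w_t)\le\mathbb E\psi^*(2w)$. Hence $V_t$ is integrable, and $v_t:=\mathbb EV_t$ satisfies $v_t-v_0\le\Delta$.

For $t<t'$ we have

$$G_{t,t'}=V_{t'}-V_t-\langle w_{t'}-w_t,s_t\rangle .$$

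The inner product has a symmetric law. By (3) it is bounded above by the integrable variable $V_{t'}-V_t$, so it is integrable with mean zero. Thus $\mathbb E\,G_{t,t'}=v_{t'}-v_t$, and $v_t$ is nondecreasing. Telescoping proves both claims about $G$.

Now take $t'=t+L$ and $t''=t+2L$. By (3),

$$G_{t',t''}\ge\psi_{w_{t''}}(s_{t'})-\psi_{w_{t''}}(s_t)=\langle w_{t''}-w_{t'},s_t-s_{t'}\rangle-G_{t,t'} .$$

Since both $G$ terms are nonnegative,

$$G_{t,t'}+G_{t',t''}\ge\langle w_{t''}-w_{t'},s_t-s_{t'}\rangle_+ .$$

The increment $w_{t''}-w_{t'}$ is independent of $(s_t,s_{t'})$ and has covariance $\succeq L\rho^2I$. Fact 2 yields

$$\rho\sqrt{L/(2\pi)}\ \mathbb E\|s_{t'}-s_t\|\le v_{t''}-v_t .$$

Summed over $T$ consecutive values of $t'$, the right-hand sides total at most $2L\Delta$. The last claim follows from $2\sqrt{2\pi}<6$. ∎

### B. Leaving the switching surfaces

We return to the setting of Theorem 8, where $K\le P^4$ and $\rho\le P^{-18J-36}$. Set $R:=P^7\rho$.

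A union bound over all cells would be too costly. Over a short time interval, however, Lemma 9 confines the iterate to a small ball, and only the cells meeting that ball count. We apply this observation on successively shorter intervals.

**Lemma 10.** $\mathbb P\big(N(s_\tau,2R)>0\big)\le7P^{-2}$.

*Proof.* For $j=1,\dots,J+1$ define

$$L_j=P^{36(J+1-j)},\qquad\rho_j=\rho\sqrt{L_j},\qquad R_j=P^7\rho_j .$$

Then $R_{j+1}=P^{-18}R_j$, $R_1\le P^{-29}$ and $R_{J+1}=R$. Define times by $t_J=\tau$ and $t_{j-1}=t_j-L_j$, and put $N_j=N(s_{t_j},2R_{j+1})$. We claim that

$$\mathbb P\big(N_j>N_{j-1}/\log P\big)\le7P^{-3}\qquad(1\le j\le J). \tag{4}$$

Since $\sum_jL_j\le T$, Lemma 9 applies with $\theta=t_j$ and $L=L_j$. By Markov's inequality,

$$\mathbb P\big(\|s_{t_j}-s_{t_{j-1}}\|>R_j\big)\le6K\rho_j/R_j\le6P^{-3}.$$

Condition on $\tau$ and on the walk up to time $t_{j-1}$, and let $k=\lfloor N_{j-1}/\log P\rfloor+1$. Apply Lemma 7 at $s_{t_{j-1}}$ with radius $R_j$ and $r=2R_{j+1}$. It provides at most $16^{N_{j-1}}\le P^{4k}$ affine subspaces of codimension at least $k$, all fixed by the conditioning.

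Suppose that $\|s_{t_j}-s_{t_{j-1}}\|\le R_j$ and $N_j\ge k$. The stopping test gives $\|\nabla\psi(s_{t_j})-w_{t_j}\|\le\rho/4$. Hence the distance from $w_{t_j}$ to one of the subspaces is at most

$$24P^3R_{j+1}+\rho/4\le P^4R_{j+1}=P^{-7}\rho_j .$$

Conditionally, $w_{t_j}$ is Gaussian with covariance $\succeq\rho_j^2I$. By Fact 2 this event has probability at most $P^{4k}P^{-7k}\le P^{-3}$, which proves (4).

Since $J\le P$, outside an event of probability $7P^{-2}$ we have $N_J\le m/(\log P)^J<1$. ∎

### C. Curvature at the last iterate

If $N(s_\tau,2R)=0$, then $B(s_\tau,2R)$ lies in the interior of one cell of each proximal mapping. On this ball $\psi$ has a $2M$-Lipschitz Hessian.

**Lemma 11.** *The probability that $N(s_\tau,2R)=0$ and $\lambda_{\min}(\nabla^2\psi(s_\tau))\le\frac14P^{-6}$ is at most $64P^{-2}$.*

*Proof.* Condition on $\tau$ and on the walk up to time $\tau$, and suppose that the event occurs. Put $q=P^6$ and $H=\nabla^2\psi(s_\tau)$, and let $e$ be a unit eigenvector of $H$ with eigenvalue at most $1/(4q)$.

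Consider the first descent at time $\tau+1$:

$$y^0=s_\tau,\qquad d^i=\nabla\psi_{w_{\tau+1}}(y^i),\qquad y^{i+1}=y^i-d^i .$$

By Fact 2, $|\langle e,d^0\rangle|\ge\rho/2$ with conditional probability at least $\frac12$. We show that this forces $G_{\tau,\tau+1}>q\rho^2/32$.

Assume the contrary, and suppose that steps $0,\dots,i-1$ have been executed, with $i\le q$. Fact 1 and the Cauchy–Schwarz inequality give

$$\sum_{l<i}\|d^l\|\le\sqrt{2q\,G_{\tau,\tau+1}}\le q\rho/4\le R .$$

These steps therefore stay in $B(s_\tau,R)$, where $\|d^{l+1}-(I-H)d^l\|\le2MR\|d^l\|$. It follows that

$$|\langle e,d^i\rangle|\ge\Big(1-\frac1{4q}\Big)^{q}\frac\rho2-2MR^2\ge\frac{3\rho}8-2P^{15}\rho^2>\frac\rho4 .$$

So step $i$ is executed too. By induction more than $q$ steps are executed, each decreasing the cost by more than $\rho^2/32$. This is a contradiction.

By Markov's inequality and Lemma 9 with $\theta=\tau+1$, the event has probability at most

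$$2\,\mathbb P\big(G_{\tau,\tau+1}>q\rho^2/32\big)\le64K/q\le64P^{-2}.\qquad∎$$

*Proof of Theorem 8.* Stage $t$ executes at most $32G_{t-1,t}/\rho^2$ gradient steps, and makes two further oracle calls for the stopping tests. By Lemma 9 and (2), the expected number of calls is at most

$$2(4nT+32\Delta/\rho^2)=2(4n+32K)T\le P^5T=P^{36J+77}.$$

By Lemmas 10 and 11 and (2), except with probability $142P^{-2}\le1/P$,

$$N(s_\tau,2R)=0\qquad\text{and}\qquad\nabla^2\psi(s_\tau)\succeq\tfrac14P^{-6}I .$$

Since $4MR\le\frac18P^{-6}$, we then have $\frac18P^{-6}I\preceq\nabla^2\psi\preceq I$ on $B(s_\tau,2R)$. Also $\|\nabla\psi_w(s_\tau)\|\le\rho/4$, because $w_\tau=w$. By strong convexity, the minimizer $\bar s$ of $\psi_w$ on this ball satisfies

$$\|\bar s-s_\tau\|\le2P^6\rho\le R/2 .$$

It is thus interior, and $\nabla\psi_w(\bar s)=0$.

On $B(\bar s,R)$, iteration (1) contracts the distance to $\bar s$ by the factor $1-P^{-7}$. This proves assertions 2 and 3. Assertion 1 is Lemma 6 with $\mu=P^{-7}$, since $\mu R=\rho$. ∎

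### D. Linear perturbations

In several cases it is enough to perturb the linear term of the cost.

**Corollary 12** (Smooth functions). *Let $f$ have a 1-Lipschitz gradient and an $M$-Lipschitz Hessian. Let $w$ be as in Assumption I, with $\Delta=f(s_0)-\mathbb E\inf(f-\langle2w,\cdot\rangle)$ finite. With probability at least $1-\delta$, Algorithm 1 applied to $\psi=f$ comes within $\varepsilon\in(0,1)$ of a nondegenerate local minimizer of $f-\langle w,\cdot\rangle$. The expected number of function and gradient evaluations is*

$$\operatorname{poly}(n,M,\Delta,1/\sigma,1/\delta)\,\log(2/\varepsilon).$$

*Proof.* Apart from the final use of Lemma 6, the proof of Theorem 8 only requires $\nabla\psi$ to be 1-Lipschitz and a difference of two piecewise smooth mappings. Take these to be $\nabla f$ and $0$, so that $m=J=0$, and choose $P\ge1/\delta$. ∎

**Corollary 13** (Quadratic $h$). *Let $h(x)=\frac12\langle Qx,x\rangle+\langle a,x\rangle$ with $0\preceq Q\preceq I$. Let $\operatorname{prox}_g$ be $(m,M)$-piecewise smooth, with $\operatorname{dom}g\subseteq B(0,D)$, and let $b\sim\mathcal N(0,\beta^2I)$ with $0<\beta\le1$. Then Theorem 8 applies to $w=(I+Q)^{-1}b$ with $\sigma=\beta/2$ and*

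$$\Delta\le\psi(s_0)-\inf\varphi+2D\sqrt n+4n .$$

*On its success event, $\bar x-w$ is a strong local minimizer of $\varphi-\langle b,\cdot\rangle$.*

*Proof.* The covariance of $w$ lies between $\beta^2I/4$ and $\beta^2I$. Expanding $h$ gives, for every $w$,

$$\varphi_w(y+w)=\varphi(y)-\langle(I+Q)w,y\rangle-h(w)-\tfrac12\|w\|^2 .$$

This identifies the local minimizers. Applied to $2w$, it also gives the bound on $\Delta$. ∎

As an instance, consider minimizing $\frac12\langle Hx,x\rangle-\langle a+b,x\rangle$ over $[0,1]^n$, where $H$ is symmetric and the entries of $H$ and $a$ lie in $[-1,1]$. After dividing all data by $2n$, take $g=\delta_{[0,1]^n}+\frac14\|\cdot\|^2$, $Q=\frac12I-H$ and $s_0=0$. Then $m=2n$, $M=O(\sqrt n)$ and $\Delta=O(n)$. With probability at least $1-\delta$, a strong local minimizer is located to accuracy $\varepsilon$ at an expected cost of

$$\big(n/(\beta\delta)\big)^{O(\log n/\log\log n)}+\big(n/(\beta\delta)\big)^{O(1)}\log(1/\varepsilon)$$

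oracle calls. Examples 5(c) and 5(d) give corresponding bounds for well-conditioned polytopes and for sparse PCA.

When the candidate solutions are separated from each other, Lemma 9 alone gives a polynomial bound.

**Theorem 14** (Integer polytopes). *Let $X\subset\mathbb Z^n$ be finite, $g=\delta_{\operatorname{conv}X}$, and $h$ convex and differentiable. Let $w$ be as in Assumption I, $s_0\in X$, and $\Delta=\varphi(s_0)-\mathbb E\inf(\varphi-\langle2w,\cdot\rangle)$. An exact strict local minimizer of $\varphi-\langle w,\cdot\rangle$ can be found with probability at least $1-\delta$, using an expected number*

$$O\big(n+n^2\Delta^2/(\sigma\delta)^2\big)$$

*of evaluations of $(h,\nabla h)$ and of linear maximizations over $X$.*

*Proof.* Run steps 1 and 2 with $\psi=\varphi$ and $T=1+\lfloor(36K\sigma/\delta)^2/n\rfloor$, so that $36K\rho\le\delta$. Let $\operatorname{descend}_t$ perform the classical DCA step

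$$x^+\in\operatorname*{argmax}_{x'\in X}\ \langle\nabla h(x)+w_t,x'-x\rangle$$

as long as this maximum exceeds $\rho/4$. By convexity of $h$, each step decreases the cost by more than $\rho/4$. Lemma 9 and (2) bound the expected number of calls by $2(4nT+4\Delta/\rho)=O(nT)$.

In the free model, integrality and Lemma 9 give $\mathbb P(s_{\tau+1}\ne s_\tau)\le6K\rho$. Suppose that

$$\langle\nabla h(s_\tau)+w_\tau,x'-s_\tau\rangle\ge0\quad\text{for some }x'\in X\setminus\{s_\tau\}. \tag{5}$$

The next increment raises this quantity above $\rho/4$ with conditional probability at least $\frac13$, and then $s_{\tau+1}\ne s_\tau$. So (5) has probability at most $18K\rho$ in the free model, and at most $\delta$ in the actual one.

If (5) fails, the directional derivative of the cost at $s_\tau$ is positive along every nonzero direction of the polyhedral tangent cone. Hence $s_\tau$ is a strict local minimizer. ∎

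## V. Lower bounds

### A. General proximal mappings

Without piecewise smoothness no perturbation of the form (DC$_w$) helps, even one chosen by the algorithm. The argument reveals a hidden chain one link at a time, as in [4]. Here the links have increasing scales and are repeated periodically, so that they serve all perturbations at once.

**Theorem 15.** *Let $\kappa=2^{14}n$ and $g=\frac{\kappa+1}2\|\cdot\|^2$. There is a random convex function $h$ with $0\le h-\frac\kappa2\|\cdot\|^2\le2n$ that has the following property. Let a randomized algorithm make fewer than $2^n$ queries, each for a value and subgradient of $h$, or for $\operatorname{prox}_{\gamma h}$ with any $\gamma>0$ and the value of $h$ there. With probability at least $1-97\sqrt n\,2^{-n}$, its output is at distance more than $1/32$ from every local minimizer of every $\varphi_w$.*

These instances have a polynomial gap: $\Delta\le2n+2(\kappa+2)^2\operatorname{tr}\Sigma$ for $s_0=0$.

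*Proof.* Put $c=1/64$, so that $\kappa=4n/c^2$, and let $J=2^n$. For $j=0,\dots,J$ let $\ell_j=3^{j-J}$ and $\Lambda_j=\theta_j+\ell_j\mathbb Z^n$, with the $\theta_j$ independent and uniform on $[0,1)^n$. For $p\in\Lambda_j$ with $j<J$, let $p^+$ be the nearest point of $\Lambda_{j+1}$. It is almost surely unique, and $\|p^+-p\|\le\frac32\sqrt n\,\ell_j$.

Let $\mathcal G\subset\mathbb R^n\times\mathbb R$ be the closed set of the following pairs (point, height):

- *ground pairs* $\big(y,\sum_i(\operatorname{dist}(y_i-\theta_{0,i},\ell_0\mathbb Z)-\ell_0/2)^2\big)$ for $y\in\mathbb R^n$;
- *pairs of level $j<J$*, namely $\big(p+t(p^+-p),\,2n\ell_j^2(1+t)^2\big)$ for $p\in\Lambda_j$ and $t\in[-1,1]$;
- *pairs of level $J$*, namely $(p,2n)$ for $p\in\Lambda_J$.

Define

$$u(x)=\max_{(y,a)\in\mathcal G}\Big\{a-\frac\kappa2\|x-y\|^2\Big\},\qquad h=u+\frac\kappa2\|\cdot\|^2 .$$

Then $h$ is convex and $0\le u\le2n$. Each $\varphi_w$ equals $\frac12\|\cdot\|^2-u$ plus an affine function.

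*Location of the local minimizers.* Let $x$ be a local minimizer of some $\varphi_w$, and let $(y,a)$ attain $u(x)$. Then $a$ is the largest height above $y$. Suppose that $y\notin\Lambda_J$. We make three observations.

- The pair is not an endpoint $t=1$ of level $j$, because $p^+$ carries the larger height $2n\ell_{j+1}^2$.
- If it is an endpoint $t=-1$, then $a=0$ and it is also a ground pair.
- If it is a ground pair, then $y\notin\Lambda_0$, because $n\ell_0^2/4<2n\ell_0^2$.

In all cases $\mathcal G$ therefore contains a curve $(y+td,a(t))$ through $(y,a)$, for $t$ near zero, where $a(\cdot)$ is quadratic and $a''>\|d\|^2$. For a ground pair, take a coordinate direction with $y_i\notin\theta_{0,i}+\ell_0\mathbb Z$, for which $a''=2$. At level $j$, take $d=p^+-p$, for which $a''=4n\ell_j^2$. For small $t\ne0$ we obtain

$$u(x+td)+u(x-td)-2u(x)\ge a''t^2>\|d\|^2t^2 .$$

The corresponding second difference of $\varphi_w$ is negative, which contradicts local minimality. So $y\in\Lambda_J$, and $u(x)\ge0$ gives

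$$\operatorname{dist}(x,\Lambda_J)\le c. \tag{6}$$

*What a query reveals.* Define $u_j$ and $h_j$ using only the ground and the levels below $j$. They depend only on $\theta_0,\dots,\theta_j$, and $0\le u_j\le2n\ell_j^2$. Let $S_i$ be the set of points of level $i$. Pairs of that level contribute negative values to the maximum at distances greater than $2c\ell_i$ from $S_i$.

Associate with a proximal query $(s,\gamma)$ the point $z=s/(1+\gamma\kappa)$. The point $x=\operatorname{prox}_{\gamma h_j}(s)$ minimizes $u_j+\frac12(\kappa+1/\gamma)\|\cdot-z\|^2$, so $\|x-z\|\le c\ell_j$. If

$$\operatorname{dist}(z,S_i)>3c\ell_i\quad\text{for all }i\ge j, \tag{7}$$

then $h=h_j$ near $x$. By convexity, the query has the same answer for $h$ and $h_j$. The same is true of a value and subgradient query at $z$, even if the whole subdifferential is returned.

The set $S_i$ is periodic, its law is translation invariant, and it has $\ell_i^{-n}$ segments (or points) per unit volume. The $3c\ell_i$-neighborhood of each is covered by at most $97\sqrt n$ cubes of side $8c\ell_i=\ell_i/8$. For fixed $z$, therefore,

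$$\mathbb P\big(\operatorname{dist}(z,S_i)\le3c\ell_i\big)\le97\sqrt n\,8^{-n}.$$

*Conclusion.* We may assume that there are exactly $J-1$ queries. Run the algorithm with its $j$th query answered by $h_j$. Let $z_j$ be the associated point, and let $z_J$ be the output. Each $z_j$ depends only on the internal randomness and on $\theta_0,\dots,\theta_{j-1}$, so it is independent of $S_i$ for $i\ge j$.

Thus every $z_j$ satisfies (7), except with probability at most $97\sqrt n\,J^28^{-n}=97\sqrt n\,2^{-n}$. In that case the run coincides with the true one, and $\operatorname{dist}(z_J,\Lambda_J)>3c$. Together with (6), this proves the claim. ∎

### B. Linear perturbations alone

The relative shift of $g$ and $h$ in (DC$_w$) arose from tilting the envelope. It cannot be omitted from Theorem 8 unless NP has randomized quasi-polynomial algorithms.

**Proposition 16.** *There is a family of DC problems satisfying Assumption I with $m,M,\Delta$ polynomial in the input size (for $\Sigma\preceq I$), and an inverse polynomial $\eta$, for which the following task is NP-hard: find a point within $\eta/5$ of a local minimizer of $\varphi-\langle b,\cdot\rangle$ for some $b$ with $\|b\|\le\eta/2$.*

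*Proof.* Given $A\in\{0,1\}^{r\times n}$, it is NP-complete to decide whether $\mathcal L=\ker A$ contains a sign vector. To see this, encode each clause of positive one-in-three satisfiability [22] as $z_i+z_j+z_k+z_0=0$. By adding zero columns we may assume that $n$ is a square.

Let $\Pi$ be the orthogonal projection on $\mathcal L$, and set $\eta=1/(4rn^2)$ and $\alpha=\sqrt n-\eta$. A sign vector $z\notin\mathcal L$ has $\|Az\|\ge1$. Hence $\|\Pi z\|^2\le n-1/(rn)$, and so $\|\Pi z\|\le\sqrt n-2\eta$. Take

$$g=\delta_{\mathcal L}+\alpha\|\cdot\|+\tfrac12\|\cdot\|^2,\qquad h=\|\cdot\|_1 .$$

Here $\operatorname{prox}_g(s)=\frac12(1-\alpha/\|\Pi s\|)_+\Pi s$, so both proximal mappings are piecewise smooth as in Example 5(b),(d). The bound $\inf\varphi_w\ge-\frac12(\sqrt n+2\|w\|)^2$ controls $\Delta$ for $s_0=0$.

Let $x$ be a local minimizer of $\varphi-\langle b,\cdot\rangle$, and let $z$ be any sign vector with $\langle z,x\rangle=\|x\|_1$. The convex function $g-\langle z+b,\cdot\rangle$ majorizes the cost and agrees with it at $x$, so $x$ is its minimizer. Therefore

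$$\|x\|=\big(\|\Pi(z+b)\|-\alpha\big)_+ .$$

This is zero if $z\notin\mathcal L$, and at least $\eta/2$ if $z\in\mathcal L$.

If $\mathcal L$ contains no sign vector, then $x=0$. If it contains one, then $x\ne0$, because every $z$ is admissible at $x=0$; hence $\|x\|\ge\eta/2$. A point within $\eta/5$ of $x$ distinguishes the two cases. ∎

## VI. Conclusions

Running the two-prox iteration along a random walk of perturbations leads, with high probability, to a region where the DC envelope is smooth and strongly convex. The resulting solution is a strong local minimizer of the perturbed nonsmooth problem.

The bound is only quasi-polynomial when the number of switching functions is polynomial, and we do not know whether a polynomial bound holds even for box-constrained quadratic programs. The exponents were not optimized, and the prescribed value of $T$ is not meant for computation. The analysis also uses the continuation and the stored iterates, so it leaves open the smoothed complexity of the plain two-prox algorithm.
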